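\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}

\usepackage{braket}
\usepackage{amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tE}{\widetilde{E}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\tK}{\widetilde{K}}
\newcommand{\hK}{\widehat{K}}
\newcommand{\tf}{\widetilde{f}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{Short proofs of the error bounds for kernel-based quantum random forests}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The quantum random forest of Srikumar, Hill and Hollenberg is built from decision trees whose nodes are support vector machines with quantum kernels. Its generalisation bound was derived from the fat-shattering theory of perceptron decision trees. We prove it from first principles, with explicit constants, using one greedy approximation and one application of Markov's inequality. The proof also covers soft-margin training. We make explicit a condition on singular Gram matrices that the original argument needs, and show that the bound is false without it. We then derive both finite-sampling guarantees for the model from one matrix identity, under weaker boundedness assumptions than the original proofs use. For $N$ instances, $L$ landmarks and $M$ shots per entry, the prediction error improves from $\cO(N^{4/3}\sqrt{L/M})$ to $\widetilde{\cO}(N\sqrt{L/M})$.
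\end{abstract}

\maketitle

\section{Introduction}

Quantum kernel methods use a quantum device to estimate overlaps between embedded data points and leave the training to a classical computer \cite{havlicek,schuld}. The feature space is exponentially large and every overlap carries shot noise. A useful theory must therefore give dimension-free generalisation bounds and control the effect of finite sampling.

Srikumar, Hill and Hollenberg \cite{shh} address both questions for their \textit{quantum random forest} (QRF), an ensemble of \textit{quantum decision trees} (QDTs). Their Lemma~1, which we take as the main theorem, bounds the generalisation error of a QDT. Their Lemmas~2 and~3 bound the errors in the estimated kernel matrix and in the trained split function. We give short proofs of all three.

The generalisation bound in \cite{shh} rests on a theorem of Bennett, Cristianini, Shawe-Taylor and Wu \cite{bennett}, which in turn rests on the fat-shattering covering theorem of Alon \textit{et al.}\ \cite{alon}. Anthony's related analysis of threshold decision lists \cite{anthony} uses the covering numbers of Zhang \cite{zhang} instead, and saves a logarithm. For a single hyperplane there are also PAC-Bayes proofs \cite{langford}, and Hanneke and Kontorovich \cite{hk} recently obtained a logarithm-free bound for the hard-margin \textit{support vector machine} (SVM) by an entropy induction.

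Our proof describes a whole tree by a short word and evaluates one weighted sum over all words. Its ingredients have precedents. The greedy step is Novikoff's perceptron argument \cite{novikoff}, which was used for compression in \cite{graepel} and for approximation on a sample in \cite{zhang}. The second sample is due to Vapnik and Chervonenkis \cite{vc}, and comparison at half the margin is standard \cite{bennett}. Weighting descriptions that depend on both samples appears in \cite{blum,catoni}. What we contribute is their combination into a direct argument that needs no covering theorem and no concentration inequality.

The finite-sampling analysis in \cite{shh} uses the Nystr\"om theorem of Drineas and Mahoney \cite{drineas} and, following Liu \textit{et al.}\ \cite{liu}, a perturbation theorem for quadratic programs \cite{daniel}. Gentinetta \textit{et al.}\ \cite{gentinetta} sharpen that approach for the full kernel. Do and Nguyen treat shot noise for pivoted Cholesky factors \cite{do1} and for the training objective of a robust Nystr\"om SVM \cite{do2}. We invoke none of these results. We do borrow the covariance comparison of \cite{drineas}, the ridge viewpoint on Nystr\"om approximation \cite{rudi,musco}, and the idea of measuring SVM stability in feature space \cite{cortes}.

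Section~\ref{sec:model} describes the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:discussion} compares the arguments. All proofs are in Appendix~\ref{sec:proofs}.

\section{The Quantum Random Forest model}\label{sec:model}

The guarantees concern one tree or one node of the forest. An embedding maps an instance $x$ to a density matrix $\phi(x)$. We regard it as a vector in the real Euclidean space of Hermitian matrices, with $\ip{u}{v}=\Tr[uv]$. Thus $\norm{\phi(x)}\le1$, and the kernel is $k(x,x')=\ip{\phi(x)}{\phi(x')}$. For other matrices, $\norm{\cdot}$ is the spectral norm, $\norm{\cdot}_F$ the Frobenius norm and ${}^+$ the Moore--Penrose inverse.

\subsection{A Quantum Decision Tree}

A QDT $h$ is a binary tree with $J$ split nodes and with leaves labelled from a finite set $\mathcal C$. Node $i$ routes $x$ by the sign of $\ip{w_i}{\phi(x)}$. The embedding is fixed in advance and may depend on the depth, which we suppress. For a data distribution $\mathcal D$, the generalisation error is $\mathcal R(h)=\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y]$.

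In training, the instances reaching node $i$ receive labels $y^{(i)}_j=\pm1$, with both signs present. The weight is sought in a subspace $V_i$, either the whole feature space or the span of some embedded \textit{landmark} instances. We call the tree \textit{SVM-trained} if each $w_i$ minimises
\begin{equation}\label{eq:primal}
\frac12\norm{w}^2+\frac{\lambda}{p}\sum_j\big(1-y^{(i)}_j\ip{w}{\phi(x_j)}\big)_+^p
\end{equation}
over $V_i$. Here $p\in\{1,2\}$ and $0<\lambda\le\infty$, where $\lambda=\infty$ means a hard margin.

Let $K^{(i)}$ be the Gram matrix of these instances after projection onto $V_i$. It is the exact or Nystr\"om kernel matrix on which the node is trained. The \textit{model complexity} \cite{huang} of the node is
\begin{equation}
s_i=y^{(i)\top}K^{(i)+}y^{(i)}\ge0 .
\end{equation}

\subsection{Nystr\"om Quantum Kernel Estimation}

Consider a node with $N$ instances and exact Gram matrix $K$. List its $L$ landmarks first, and write the first $L$ columns of $K$ as $E=[W,B]^\top$, with $W$ of size $L\times L$. The Nystr\"om approximation \cite{williams} is $\hK=EW^+E^\top$.

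The kernel value of each required unordered pair is estimated by the mean of $M$ Bernoulli trials, all trials being independent. This gives $\tE=[\tW,\widetilde B]^\top$ with $\tW$ symmetric, and the completion
\begin{equation}\label{eq:completion}
\tK=\begin{bmatrix}\tW&\widetilde B\\ \widetilde B^\top&\widetilde B^\top\tW^+\widetilde B\end{bmatrix}.
\end{equation}
The SVM is trained on the rows of $\tE(\tW^+)^{1/2}$, which requires $\tW\succeq0$. Their Gram matrix is $\tE\tW^+\tE^\top$, and equals $\tK$ when $\tW$ is invertible. A test instance is handled by appending its row to $E$ and $\tE$.

\section{Theoretical Results}\label{sec:results}

Theorems~\ref{thm:gen}--\ref{thm:pred} correspond to Lemmas~1--3 of \cite{shh}. Throughout, $0<\delta<1$. Call a training instance \textit{exceptional} for $h$ if it is misclassified, or if $|\ip{w_i}{\phi(x)}|<1$ at some node on its path.

\begin{theorem}[Generalisation error]\label{thm:gen}
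Draw $m$ independent instances from $\mathcal D$ and put $\Lambda=4m+|\mathcal C|+1$. With probability at least $1-\delta$,
\begin{equation}\label{eq:gen}
\mathcal R(h)\le\frac{n(h)\log_2(2\Lambda)+\log_2(1/\delta)}{m}
\end{equation}
holds simultaneously for all of the following trees.

(a) Any QDT with $q$ exceptional instances, where
\[
n(h)=2J+1+q+4\sum_{i=1}^J\norm{w_i}^2 .
\]

(b) Any SVM-trained QDT that classifies all $m$ instances correctly and has $y^{(i)}\in\ran K^{(i)}$ for every $i$, where
\[
n(h)=2J+1+\Big(16+\frac4\lambda\Big)\sum_{i=1}^Js_i .
\]
\end{theorem}

If the splits have an unpenalised intercept, (b) holds with $160$ in place of $16$. For fixed $\mathcal C$, $\lambda$ and $\delta$, part (b) reads
\[
\mathcal R(h)=\cO\Big(\frac{\log(4m)}{m}\Big[J+\sum_is_i\Big]\Big).
\]
This implies the bound of \cite{shh},
\begin{equation}\label{eq:source}
\mathcal R(h)\le\widetilde\cO\Big(\frac1m\Big[J\log(4mJ^2)+\log^2(4m)\sum_is_i\Big]\Big).
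\end{equation}

The range condition is automatic for invertible $K^{(i)}$. It is not stated in \cite{shh}, where the proof uses hard margins and the inequality $\norm{w_i}^2\le s_i$. Whenever that inequality holds, part (a) with $q=0$ already gives Eq.~\eqref{eq:source}. For singular matrices the inequality can fail, and so can the conclusion.

\begin{proposition}\label{prop:counter}
For arbitrarily large $m$ there are a pure-state embedding and a distribution with the following property. With probability $1-o(1)$, the hard-margin QDT with one split and the exact kernel classifies all $m$ instances correctly and has $s_1=\cO(1)$, yet $\mathcal R(h)\ge\frac12m^{-11/12}$.
\end{proposition}

We turn to finite sampling, and write $\ell=\ln(16NL/\delta)$.

\begin{theorem}[Kernel matrix error]\label{thm:kernel}
Let the landmarks be a uniformly random $L$-subset of the instances. With probability at least $1-\delta$,
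\begin{equation}
\norm{K-\tK}\le c\,\big(1+\norm{\tW^+}\big)\Big(\frac{NL\ell}{M}+\frac{N\sqrt\ell}{\sqrt L}\Big),
\end{equation}
where $c$ is an absolute constant.
\end{theorem}

The rate $\widetilde\cO(NL/M+N/\sqrt L)$ is obtained in \cite{shh} under the assumption, made in its appendix, that $\norm{\tW^+}$, $\norm{W^+}$ and $\norm{B}$ are bounded. Theorem~\ref{thm:kernel} needs only the first of these. If eigenvalues of $\tW$ of modulus below $1$ are discarded before inversion, the same proof gives the rate with no assumption.

For the prediction error we use, as \cite{shh} does, the SVM with $p=2$, fixed $\lambda<\infty$ and no intercept. Its output is $f(x)=\sum_j\alpha_jy_j\hat k(x,x_j)$, where $\hat k$ is the Nystr\"om kernel and $\alpha\ge0$ minimises
\begin{equation}\label{eq:dual}
\frac12\sum_{j,l}\alpha_j\alpha_ly_jy_l\hK_{jl}+\frac{\norm\alpha^2}{2\lambda}-\sum_j\alpha_j .
\end{equation}
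Define $\tf$ in the same way from $\tE\tW^+\tE^\top$.

\begin{theorem}[Prediction error]\label{thm:pred}
Fix the training set, a test instance $x$ and landmarks with $\norm{W^+}\le\kappa$. With probability at least $1-\delta$, if $\tW\succeq0$ and $\norm{\tW^+}\le\kappa$, then
\begin{equation}
|f(x)-\tf(x)|\le c_{\kappa,\lambda}\,N\sqrt{\frac{L\ell}{M}},
\end{equation}
where $c_{\kappa,\lambda}$ depends only on $\kappa$ and $\lambda$.
\end{theorem}

For fixed $\delta$ we have $\ell=\cO(\log N)$, so this implies the bound $\cO(N^{4/3}\sqrt{L/M})$ of \cite{shh}. The proof there also assumes that both inverses are bounded. It further uses $\norm B=\cO(1)$ and an estimate $\mathbb E\norm\alpha^2=\cO(N^{2/3})$ taken from \cite{liu}, and we need neither. The condition $\tW\succeq0$ makes the noisy features well defined, and is automatic once $M>\kappa^2L^2\ell$.

\section{Discussion}\label{sec:discussion}

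The established route to Eq.~\eqref{eq:source} bounds the fat-shattering dimension of hyperplanes and converts it to a covering number. It then applies a symmetrisation inequality and a permutation argument, and takes union bounds over margins and tree shapes. Zhang's theorem can replace the first two steps, but the others remain.

In Appendix~\ref{sec:proof-gen}, the approximation is a one-line decrease of a squared distance. The shape, the leaf classes, the margins and the exceptional instances are all paid for by the length of one word, so a geometric series replaces the union bounds. The second sample is averaged out exactly, which removes the symmetrisation inequality. Saving a logarithm is not itself new \cite{anthony}, and for one hard-margin node the bound of \cite{hk} is sharper than ours.

For finite sampling, the original argument perturbs the blocks and the inverse separately and then adds the classical Nystr\"om error. We write the measured columns as $\tE=A\tW+R$, with $A$ independent of the shots. The inverse $\tW^+$ then cancels against $\tW$ and never has to be compared with $W^+$. Theorems~\ref{thm:kernel} and~\ref{thm:pred} come from two choices of $A$.

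\section{Conclusion}

The generalisation bound for QDTs follows from greedy approximation and Markov's inequality. The finite-sampling bounds follow from one matrix identity and the Azuma--Hoeffding inequality. They show that $\widetilde\cO(N^2L)$ shots per entry suffice for fixed prediction accuracy, in place of the $\cO(N^3L)$ given in \cite{shh}. At a low-rank node the labels need not lie in the range of the Gram matrix, and Proposition~\ref{prop:counter} shows that $s_i$ can then be misleading. Theorem~\ref{thm:gen}(a) still applies to such nodes.

\begin{thebibliography}{99}
\bibitem{havlicek} V. Havl\'i\v{c}ek \textit{et al.}, Supervised learning with quantum-enhanced feature spaces, Nature \textbf{567}, 209 (2019).
\bibitem{schuld} M. Schuld and N. Killoran, Quantum machine learning in feature Hilbert spaces, Phys. Rev. Lett. \textbf{122}, 040504 (2019).
\bibitem{shh} M. Srikumar, C. D. Hill and L. C. L. Hollenberg, A kernel-based quantum random forest for improved classification, arXiv:2210.02355 (2022).
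\bibitem{bennett} K. P. Bennett, N. Cristianini, J. Shawe-Taylor and D. Wu, Enlarging the margins in perceptron decision trees, Mach. Learn. \textbf{41}, 295 (2000).
\bibitem{alon} N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler, Scale-sensitive dimensions, uniform convergence, and learnability, J. ACM \textbf{44}, 615 (1997).
\bibitem{anthony} M. Anthony, Generalization error bounds for threshold decision lists, J. Mach. Learn. Res. \textbf{5}, 189 (2004).
\bibitem{zhang} T. Zhang, Covering number bounds of certain regularized linear function classes, J. Mach. Learn. Res. \textbf{2}, 527 (2002).
\bibitem{langford} J. Langford and J. Shawe-Taylor, PAC-Bayes \& margins, in \textit{NIPS} (2002).
\bibitem{hk} S. Hanneke and A. Kontorovich, Sharp margin-based generalization bounds for realizable SVM, arXiv:2609.17845 (2026).
\bibitem{novikoff} A. B. J. Novikoff, On convergence proofs on perceptrons, in \textit{Proc. Symp. Mathematical Theory of Automata} (1962).
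\bibitem{graepel} T. Graepel, R. Herbrich and R. C. Williamson, From margin to sparsity, in \textit{NIPS} (2000).
\bibitem{vc} V. N. Vapnik and A. Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, Theory Probab. Appl. \textbf{16}, 264 (1971).
\bibitem{blum} A. Blum and J. Langford, PAC-MDL bounds, in \textit{COLT} (2003).
\bibitem{catoni} O. Catoni, Improved Vapnik Cervonenkis bounds, arXiv:math/0410280 (2004).
\bibitem{drineas} P. Drineas and M. W. Mahoney, On the Nystr\"om method for approximating a Gram matrix for improved kernel-based learning, J. Mach. Learn. Res. \textbf{6}, 2153 (2005).
\bibitem{liu} Y. Liu, S. Arunachalam and K. Temme, A rigorous and robust quantum speed-up in supervised machine learning, Nat. Phys. \textbf{17}, 1013 (2021).
\bibitem{daniel} J. W. Daniel, Stability of the solution of definite quadratic programs, Math. Program. \textbf{5}, 41 (1973).
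\bibitem{gentinetta} G. Gentinetta, A. Thomsen, D. Sutter and S. Woerner, The complexity of quantum support vector machines, arXiv:2203.00031 (2022).
\bibitem{do1} D. T. Do and D. T. Nguyen, Adaptive low-rank quantum kernel acquisition under finite-shot measurements: perturbation guarantees for QSVMs, arXiv:2611.03777 (2026).
\bibitem{do2} D. T. Do and D. T. Nguyen, Distributionally robust quantum kernel learning under finite-shot measurements, arXiv:2612.07891 (2026).
\bibitem{rudi} A. Rudi, R. Camoriano and L. Rosasco, Less is more: Nystr\"om computational regularization, in \textit{NIPS} (2015).
\bibitem{musco} C. Musco and C. Musco, Recursive sampling for the Nystr\"om method, arXiv:1605.07583 (2016).
\bibitem{cortes} C. Cortes, M. Mohri and A. Talwalkar, On the impact of kernel approximation on learning accuracy, in \textit{AISTATS} (2010).
\bibitem{huang} H.-Y. Huang \textit{et al.}, Power of data in quantum machine learning, Nat. Commun. \textbf{12}, 2631 (2021).
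\bibitem{williams} C. K. I. Williams and M. Seeger, Using the Nystr\"om method to speed up kernel machines, in \textit{NIPS} (2000).
\bibitem{mcdiarmid} C. McDiarmid, On the method of bounded differences, in \textit{Surveys in Combinatorics} (Cambridge University Press, 1989), p.~148.
\end{thebibliography}

\onecolumngrid
\appendix

\section{Error bounds}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:gen}: Generalisation error of a QDT}\label{sec:proof-gen}

Draw $2m$ independent instances $(x_j,y_j)$ from $\mathcal D$. Use independent fair coins to put one index of each pair $\{2t-1,2t\}$ into a set $I$. The instances indexed by $I$ form the training sample $\mathcal S$, and the others form a second sample $\mathcal S'$. These are independent, each with law $\mathcal D^m$.

\medskip\noindent\textit{Step 1: approximate each weight.}
Given $w$, start from $v=0$. While some $j\le2m$ and sign $\sigma$ satisfy $\sigma\ip{w-v}{\phi(x_j)}\ge\frac12$, add $\frac\sigma2\phi(x_j)$ to $v$. Since
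\[
\norm{w-v-\tfrac\sigma2\phi(x_j)}^2\le\norm{w-v}^2-\tfrac12+\tfrac14 ,
\]
this stops within $4\norm w^2$ steps. The final $v$ is thus specified by at most $4\norm w^2$ signed indices, and
\begin{equation}\label{eq:close}
|\ip{w-v}{\phi(x_j)}|<\tfrac12\qquad\text{for all }j\le2m .
\end{equation}

\medskip\noindent\textit{Step 2: write the tree as a word.}
Use an alphabet of $\Lambda$ letters: the $4m$ signed indices, the classes, and a mark for ``split''. Traverse $h$ in preorder. At a split node write the signed indices that Step~1 gives for $w_i$, followed by the mark. At a leaf write its class. After the last leaf list the indices of the $q$ exceptional training instances. This word $\omega_h$ has length at most $n(h)$, as defined in part (a).

Given the $2m$ instances, any word $\omega$ of this form determines a tree with weights $v_i$ and a final list of indices. Let this tree \textit{abstain} on $x$ if $|\ip{v_i}{\phi(x)}|\le\frac12$ at some node on the path of $x$. Let $T_\omega$ be the set of $j\le2m$, outside the final list, on which it abstains or errs. For a fixed word, $T_\omega$ does not depend on the coins.

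By Eq.~\eqref{eq:close}, the tree of $\omega_h$ follows the path of $h$ on every $x_j$ on which it does not abstain. By the same inequality, it does not abstain on a non-exceptional training instance. Hence
\begin{equation}\label{eq:sandwich}
T_{\omega_h}\cap I=\emptyset,\qquad\text{and $T_{\omega_h}$ contains every error of $h$ on $\mathcal S'$.}
\end{equation}

\medskip\noindent\textit{Step 3: sum over words.}
Put
\[
\Omega=\sum_\omega(2\Lambda)^{-|\omega|}\,2^{|T_\omega|}\,\mathbf 1[T_\omega\cap I=\emptyset].
\]
A fixed set $T$ misses $I$ with probability $0$ if it contains a whole pair, and $2^{-|T|}$ otherwise. Averaging over the coins first, we get $\mathbb E\,\Omega\le\sum_{n\ge1}\Lambda^n(2\Lambda)^{-n}=1$. By Markov's inequality, $\mathbb E[\Omega\mid\mathcal S]\le1/\delta$ with probability at least $1-\delta$.

Fix such an $\mathcal S$ and any $h$. Then $n(h)$ is fixed, and the number $e$ of errors of $h$ on $\mathcal S'$ is binomial with parameters $m$ and $\mathcal R(h)$. By Eq.~\eqref{eq:sandwich}, $\Omega\ge(2\Lambda)^{-n(h)}2^e$ for every $\mathcal S'$ and every outcome of the coins. Since $1+r\ge2^r$ on $[0,1]$,
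\[
\frac1\delta\ \ge\ (2\Lambda)^{-n(h)}\,\mathbb E\,2^e=(2\Lambda)^{-n(h)}\big(1+\mathcal R(h)\big)^m\ \ge\ (2\Lambda)^{-n(h)}\,2^{m\mathcal R(h)} .
\]
Taking logarithms proves (a).

\medskip\noindent\textit{Part (b).}
Let the rows of $X$ be the features at node $i$, projected onto $V_i$, so that $K^{(i)}=XX^\top$. The vector $w^*=X^\top K^{(i)+}y^{(i)}\in V_i$ has $\norm{w^*}^2=s_i$, and the range condition gives $Xw^*=y^{(i)}$. The minimum of Eq.~\eqref{eq:primal} is therefore at most $s_i/2$. Hence $\norm{w_i}^2\le s_i$. An instance with $|\ip{w_i}{\phi(x)}|<\frac12$ contributes at least $\lambda/8$ to Eq.~\eqref{eq:primal}, so there are at most $4s_i/\lambda$ of them at node $i$. Now apply (a) with the weights $2w_i$, which define the same classifier. \hfill$\square$

\medskip\noindent\textit{Intercepts.}
With an intercept $b_i$, the same comparison with $(w^*,0)$ applies. Moreover $|b_i|\le1+\norm{w_i}$: otherwise one class has zero loss with room to spare, and moving $b_i$ towards $0$ lowers the loss of the other. (For a hard margin this follows from feasibility.) As $Xw^*=y^{(i)}$ forces $s_i\ge1$, we have $|b_i|\le2\sqrt{s_i}$. The proof of (a) used only $\norm\phi\le1$. Apply it to the features $(\phi,1)/\sqrt2$ and the weights $2\sqrt2\,(w_i,b_i)$, whose squared norms are at most $40s_i$.

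\subsection{Proof of Proposition \ref{prop:counter}: Failure without the range condition}

Let $m=d^3$ and embed the $4d$ points $(b,t)$ as
\[
\ket{\Phi(b,t)}=\big(\ket0+\mathrm i^t\ket b\big)/\sqrt2,\qquad b=1,\dots,d,\quad t=0,1,2,3 .
\]
Give each point $(b,0)$ mass $\mu=d^{-3/4}/m$ and a label decided by a fair coin on each draw. The other $3d$ points share the remaining mass equally and have label $+1$. Every classifier has error at least $d\mu/2=\frac12m^{-11/12}$.

Three events hold with probability $1-o(1)$. No point $(b,0)$ is drawn twice, since $d(m\mu)^2=d^{-1/2}$. Some negative label is drawn, since their number is binomial with mean $d^{1/4}/2$. Every point with $t\ne0$ is drawn at least $d$ times, since by Chebyshev's inequality each fails with probability $\cO(d^{-2})$. Assume all three.

We have $\ip{w}{\phi(b,t)}=\frac12(w_{00}+w_{bb})+\mathrm{Re}(\mathrm i^tw_{0b})$. The available functions are therefore exactly
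\[
1+g_b(t),\qquad g_b(t)=c_b+\mathrm{Re}(\mathrm i^tu_b),\qquad c_b\in\mathbb R,\ u_b\in\mathbb C .
\]
Taking $w_{00}=2$, $w_{bb}=2c_b$ and $w_{0b}=\overline{w_{b0}}=u_b$ realises such a function with $\norm w^2=4+\sum_b(4c_b^2+2|u_b|^2)$. The sample is separable: use $\frac12-\mathrm{Re}(\mathrm i^t)$ for those $b$ with a negative example, and $1$ for the others. So the hard-margin SVM classifies it correctly.

The least-squares fit to the labels decouples over $b$. On the instances with a given $b$, the fitted $g_b$ is an orthogonal projection of the vector $(y_j-1)_j$, which has norm at most $2$. Thus $g_b(t)^2\le4/d$ for $t=1,2,3$. These three values are $c_b-\mathrm{Im}\,u_b$, $c_b-\mathrm{Re}\,u_b$ and $c_b+\mathrm{Im}\,u_b$, so $c_b^2+|u_b|^2=\cO(1/d)$. Hence some least-squares solution has $\norm w^2=\cO(1)$. Since $s_1=y^\top K^+y$ is the least squared norm of such a solution, $s_1=\cO(1)$. \hfill$\square$

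\subsection{Shot noise and a matrix identity}

We use the Azuma--Hoeffding inequality \cite{mcdiarmid}: if the increments of a martingale lie, given the past, in intervals of lengths $c_1,c_2,\dots$, then its final value exceeds its mean by $t>0$ with probability at most $\exp(-2t^2/\sum_jc_j^2)$.

Fix the landmarks, and put $\Gamma=\tE-E$, $\Delta=\tW-W$ and $\varepsilon=\sqrt{L\ell/M}$. We allow one appended test row. Let $A$ be a fixed matrix of the same size as $E$, with rows of norm at most $r$. The entries within a column of $\Delta$ are independent. So each entry of $A\Delta$ is a sum of independent centred terms whose squared ranges total at most $r^2/M$, and it exceeds $r\sqrt{\ell/M}$ in modulus with probability at most $2e^{-2\ell}$. The same holds for $\Gamma$ with $r=1$. There are at most $4NL$ entries in all, so with probability at least $1-\delta/2$,
\begin{equation}\label{eq:noise}
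\text{all rows of $\Gamma$ have norm at most $\varepsilon$, and all rows of $A\Delta$ have norm at most $r\varepsilon$.}
\end{equation}

Let $P=\tW^+\tW$, an orthogonal projector, and let $R=\tE-A\tW=(E-AW)+\Gamma-A\Delta$. Substituting $\tE^\top=\tW A^\top+R^\top$ and then $\tE P=A\tW+RP$ gives
\begin{equation}\label{eq:identity}
\tE\tW^+\tE^\top-AWA^\top=(A\Delta+RP)A^\top+\tE\tW^+R^\top,
\qquad\text{where}\quad\tE\tW^+=AP+R\tW^+ .
\end{equation}
Neither $W$ nor $\tW$ has to be invertible.

\subsection{Proof of Theorem \ref{thm:kernel}: Error in the estimated kernel matrix}

Let the rows of $X$ and $Z$ be the features of the instances and of the landmarks. Then $K=XX^\top$, $E=XZ^\top$ and $W=ZZ^\top$. Put $H=Z^\top Z$, and take
\[
A=E(\mathbb I+W)^{-1}=X(\mathbb I+H)^{-1}Z^\top,\qquad\theta=\norm{X(\mathbb I+H)^{-1}X^\top}.
\]
Then
\[
E-AW=A,\qquad AA^\top=XH(\mathbb I+H)^{-2}X^\top,\qquad K-AWA^\top=X(\mathbb I+2H)(\mathbb I+H)^{-2}X^\top .
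\]
So the rows of $A$ have norm at most $1$, $\norm A^2\le\theta$, and $\norm{K-AWA^\top}\le2\theta$. Put $\nu=\sqrt\theta+\sqrt N\varepsilon$. On the event \eqref{eq:noise} we have $\norm A,\norm{A\Delta}\le\nu$ and $\norm R\le2\nu$, and Eq.~\eqref{eq:identity} gives
\[
\norm{K-\tE\tW^+\tE^\top}\le\big(7+4\norm{\tW^+}\big)\nu^2\le\big(14+8\norm{\tW^+}\big)(\theta+N\varepsilon^2).
\]
This bounds the lower right block of $K-\tK$. The other three blocks together have Frobenius norm at most $\sqrt{2N}\varepsilon\le1+N\varepsilon^2$. As $N\varepsilon^2=NL\ell/M$, it remains to bound $\theta$.

Let $F=\norm{X^\top X/N-H/L}_F$. Then
\[
\theta=\norm{(\mathbb I+H)^{-1/2}X^\top X(\mathbb I+H)^{-1/2}}\le N/L+NF .
\]
Here $H/L$ is the mean of $L$ draws without replacement from the $N$ matrices $\phi(x_j)\phi(x_j)^\top$, each of Frobenius norm at most $1$. The centred matrices sum to zero, so distinct draws have non-positive expected inner product, and $\mathbb EF^2\le1/L$.

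Reveal the landmarks one at a time. Any two values of the next draw can be coupled, by transposing them, so that the final sets differ in at most one element. The martingale of conditional means of $F$ therefore has increments in intervals of length $2/L$. Hence $F\le(1+\sqrt{2\ell})/\sqrt L$, except with probability $e^{-\ell}\le\delta/2$. This gives $\theta\le4N\sqrt{\ell/L}$. \hfill$\square$

\medskip\noindent\textit{Truncation.}
Discarding the eigenvalues of modulus below $1$ replaces $\tW$ by $\tW-D$, where $\norm D\le1$ and $\norm{(\tW-D)^+}\le1$. Equation~\eqref{eq:identity} then holds with $\Delta-D$ in place of $\Delta$. Since $\norm{AD}\le\sqrt\theta$, the proof goes through with $2\nu$ in place of $\nu$.

\subsection{Proof of Theorem \ref{thm:pred}: Error in the prediction}

Implied constants here depend only on $\kappa$ and $\lambda$. Append the test instance as row $0$, and take $A=EW^+$. Then $AW=E$, $AWA^\top=\hK$ and $AA^\top\preceq\kappa\hK$. As $\hK$ is the Gram matrix of the projected features, its diagonal is at most $1$, and the rows of $A$ have norm at most $\sqrt\kappa$. On the event \eqref{eq:noise}, all rows of $R$ and of $A\Delta+RP$ therefore have norm $\cO(\varepsilon)$.

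Put $\Psi=\tE(\tW^+)^{1/2}$. Let $a_j=y_j\alpha_j$ and $\tilde a_j=y_j\tilde\alpha_j$ be the signed solutions of the two programs, with $a_0=\tilde a_0=0$. The vectors of outputs on all $N+1$ points are $f=\hK a$ and $\tf=\Psi\Psi^\top\tilde a$. The optimality conditions for Eq.~\eqref{eq:dual} are
\begin{equation}\label{eq:kkt}
a_j=\lambda y_j(1-y_jf_j)_+,\qquad\tilde a_j=\lambda y_j(1-y_j\tf_j)_+\qquad(1\le j\le N).
\end{equation}
They give $a^\top\hK a+\norm a^2/\lambda=\sum_j|a_j|\le\sqrt N\norm a$, and likewise for $\tilde a$. Hence
\[
\norm a\le\lambda\sqrt N,\qquad a^\top\hK a\le\lambda N,\qquad\norm{A^\top a}^2\le\kappa\lambda N,\qquad\norm{\Psi^\top\tilde a}^2\le\lambda N .
\]

Let $e=\tilde a-a$. Applying Eq.~\eqref{eq:identity} to $a$ gives
\[
\tf-f=\Psi z+v,\qquad z=\Psi^\top e+u,\qquad u=(\tW^+)^{1/2}R^\top a,\qquad v=(A\Delta+RP)A^\top a ,
\]
and the bounds above give $\norm u,\norm v=\cO(N\varepsilon)$. The map $t\mapsto\lambda y_j(1-y_jt)_+$ in Eq.~\eqref{eq:kkt} is non-increasing and $\lambda$-Lipschitz, so $e^\top(\tf-f)\le-\norm e^2/\lambda$. That is,
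\[
(z-u)^\top z\le-e^\top v-\norm e^2/\lambda\le\lambda\norm v^2/4 .
\]
It follows that $\norm z\le\norm u+\frac12\sqrt\lambda\,\norm v=\cO(N\varepsilon)$.

Let $\psi$ be row $0$ of $\Psi$. The $(0,0)$ entry of Eq.~\eqref{eq:identity} shows that $\norm\psi^2\le1+\cO(\varepsilon+\varepsilon^2)$. If $\varepsilon\le1$, then
\[
|\tf_0-f_0|\le\norm\psi\norm z+\norm v=\cO(N\varepsilon).
\]
If $\varepsilon>1$, Cauchy--Schwarz gives $|\tf_0|+|f_0|\le(\norm\psi+1)\sqrt{\lambda N}=\cO(\sqrt N\varepsilon)$, which is also $\cO(N\varepsilon)$. \hfill$\square$

\medskip\noindent\textit{Positivity.}
On the event \eqref{eq:noise}, a negative eigenvalue of $\tW$ has modulus at most $\norm\Delta\le\sqrt L\,\varepsilon$. If $M>\kappa^2L^2\ell$ this is below $1/\kappa$, so $\norm{\tW^+}\le\kappa$ already forces $\tW\succeq0$.

\section{Summary of Variables}

\begin{center}
\begin{tabular}{|l l||l l|}
\hline
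$m$, $N$ & Instances for a tree, for a node & $J$ & Number of split nodes\\
$L$, $M$ & Landmarks, shots per entry & $w_i$, $s_i$ & Weight and model complexity of node $i$\\
$E$, $W$ & Landmark columns, landmark block & $\Gamma$, $\Delta$ & Shot noise in $E$, in $W$\\
$\lambda$ & Penalty on slack & $\kappa$ & Bound on $\norm{W^+}$ and $\norm{\tW^+}$\\
$\Lambda$ & $4m+|\mathcal C|+1$ & $\ell$, $\varepsilon$ & $\ln(16NL/\delta)$, $\sqrt{L\ell/M}$\\
\hline
\end{tabular}
\end{center}

\end{document}
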